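# The Locality Gap of Compounded Weakly Independent 2-opt Moves: A Study on the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Compounding independent 2-opt moves gives an exponentially large neighborhood that has the same local optima as 2-opt. On metric instances with $n$ cities, such a local optimum can be $\sqrt{n/2}$ times longer than an optimal tour. Ergun, Orlin, and Steele-Feldman weakened independence by allowing the reversed parts of the tour to be adjacent, and searched the resulting neighborhood in $O(n^3)$ time. This paper asks how good its local optima are. We prove that their worst ratio to the optimum, over symmetric metric instances, is $2^{\Theta(\sqrt{\log n})}$. More generally, if at most $k$ moves may be compounded, the logarithm of the worst ratio is $\Theta\big((\log n)/k+\sqrt{\log n}\big)$, uniformly in $k$. Best-improvement search meets the upper bound within $O(n\log n)$ iterations. The lower bound persists when swaps and insertions are compounded as well, and when the search may choose the first city of the tour.

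(Very large scale neighborhood search; Traveling salesman problem; Locality gap; Edge-ordered graphs)

## 1 Introduction

In this paper, we study the quality of local optima in a very large scale neighborhood for the symmetric metric traveling salesman problem (TSP). The *locality gap* of a neighborhood is the supremum, over instances with $n$ cities, of the ratio between the cost of a locally optimal tour and the cost of an optimal tour. A larger neighborhood need not have a smaller gap. The dynasearch neighborhood of Potts and van de Velde [11] (see also [2]) reverses any number of separated parts of a tour at once, yet its local optima are exactly those of 2-opt.

Ergun, Orlin, and Steele-Feldman [4] introduced the *compounded weakly independent* (CWI) 2-opt neighborhood, in which the reversed parts may be adjacent. This change raises the size from about $1.755^n$ to $\Theta(2^n)$, and their search time from $O(n^2)$ to $O(n^3)$. They gave an eight-city example in which the new neighborhood improves a 2-optimal tour. We ask what the change is worth in the worst case. To our knowledge, this question has not been considered before.

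The closest earlier results concern $k$-opt. Hougardy, Zaiser, and Zhong [6] proved that the gap of 2-opt is at most $\sqrt{n/2}$, with equality for infinitely many $n$. Chandra, Karloff, and Tovey [1] showed that the gap of $k$-opt is polynomial in $n$ for every fixed $k$. Zhong [12] proved the bounds $\Omega(n^{2/(3k-3)})$ and $O(n^{1/k})$ for fixed $k\ge3$, and extended the upper bound to a parameterized Lin–Kernighan algorithm. Algorithms for finding a best $k$-opt move, such as that of [3], have exponents that grow linearly with $k$.

We show that the gap of the CWI 2-opt neighborhood lies between $2^{\sqrt{\log n}/14}$ and $2^{(4+o(1))\sqrt{\log n}}$. It is therefore asymptotically smaller than the gap of $k$-opt for every fixed $k$, although one search takes only cubic time. It is also larger than every power of $\log n$. We further determine, up to a constant factor in the exponent, how the gap depends on the number $k$ of compounded moves. It is $n^{\Theta(1/k)}$ until $k$ reaches the order of $\sqrt{\log n}$, and then it stays at $2^{\Theta(\sqrt{\log n})}$. These results are collected in Theorem 11.

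Two ingredients come from the analysis of $k$-opt. The reduction to a bipartite graph, by length classes and clusters along an optimal tour, follows Zhong [12]. The use of large girth with a parity argument goes back to [1]. Girth alone does not settle our question, because a CWI move must remove its edges in a prescribed order and may remove arbitrarily many. The upper bound needs an extremal theorem for edge-ordered graphs, and the lower bound needs an ordering that excludes long moves.

The density $2^{\Theta(\sqrt{\log n})}$ also appears in extremal problems for ordered forests [5, 7, 8, 10]. From that literature we borrow the repeated deletion of extreme edges (see [9]) and the use of a hierarchically ordered vertex set (see [10]). Those results concern a fixed acyclic pattern, whereas the patterns needed here contain cycles and grow with $n$. Our proofs are self-contained. Logarithms are to base 2.

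## 2 CWI Neighborhoods for the Metric TSP

In this section, we define the neighborhoods and express a compounded move as a chain of tour edges. We then show that swaps and insertions can be neutralized by copying cities.

### 2.1 Compounded 2-opt Moves and Chains

Distances $c$ are symmetric and nonnegative, and they satisfy the triangle inequality. We allow distance zero between distinct cities. This does not affect the gap, since adding a small constant to every such distance does not change which moves improve a tour. We write $OPT>0$ for the optimal cost.

Let $T=(x_1,\dots,x_n,x_1)$ be a tour. We direct its edges and order them from $(x_1,x_2)$ to $(x_n,x_1)$. For $2\le i<j\le n$, the *2-opt move* on $[i,j]$ reverses $x_i,\dots,x_j$. Moves are *weakly independent* if their intervals are pairwise disjoint. We let $\rho_k(n)$ denote the supremum of $cost(T)/OPT$ over tours that no collection of at most $k$ weakly independent 2-opt moves improves. The gap of the full CWI 2-opt neighborhood is $\rho(n)=\rho_n(n)$.

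A *chain* is a sequence of tour edges $e_1<\dots<e_q$ with $q\ge2$. Write $e_i=(u_i,v_i)$. The $i$-th *block* is the part of $T$ from $v_i$ to $u_{i+1}$, which may be a single city. Reversing all $q-1$ blocks replaces the edges $e_i$ by the *links*
$$A_1=\{u_1,u_2\},\qquad A_i=\{v_{i-1},u_{i+1}\}\quad(1<i<q),\qquad A_q=\{v_{q-1},v_q\}.$$
The *gain* of the chain is the decrease in cost,
$$\sum_{i=1}^q\big(c(e_i)-c(A_i)\big).\tag{1}$$

A chain consists of at most $q-1$ weakly independent moves. Conversely, every nonempty collection of such moves is a chain, once the cities between the moves are treated as single-city blocks. Dynamic programming over pairs of consecutive chain edges finds a best chain in $O(n^3)$ time; this is the shortest path problem with turn penalties of [4]. Adding a counter finds a best collection of at most $k$ moves in $O(kn^3)$ time.

We call a chain *irreducible* if $c(v_i,u_{i+1})>0$ for every $i<q$.

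**Proposition 1** *If a chain made of at most $k$ moves has positive gain, then some consecutive part of it is an irreducible chain with positive gain and at most $k+1$ edges.*

**Proof** If $c(v_i,u_{i+1})=0$, then reversing the $i$-th block has no effect on the cost. The gain is then the sum of the gains of $e_1,\dots,e_i$ and $e_{i+1},\dots,e_q$, where a single edge has gain 0. Split at all such blocks. Some part has positive gain, and each of its blocks is one of the original moves. •

### 2.2 Compounded Swaps and Insertions

A *swap* on $[i,j]$ exchanges $x_i$ and $x_j$. An *insertion* moves $x_i$ to the end of the interval, and a *reverse-insertion* moves $x_j$ to its beginning. We call a tour *$k$-stable* if, whichever city is listed first, it is not improved by any collection of at most $k$ weakly independent moves of the four types. We call it *stable* if it is $k$-stable for every $k$.

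**Proposition 2** *Suppose that, whichever city is listed first, no collection of at most $k$ weakly independent 2-opt moves improves $T$. Replace each city by three or more copies at distance zero, visited consecutively. Then $cost(T)$ and $OPT$ are unchanged, and the new tour is $k$-stable.*

**Proof** The two costs are unchanged by the triangle inequality. Fix a first city and a collection of at most $k$ moves. We choose one representative copy of each original city.

The first city represents its own original. For every other original, take three consecutive copies $y,y',y''$. If $y'$ is an end of a move interval containing at least three cities, choose the neighbor of $y'$ inside that interval. Otherwise choose $y'$.

A representative can now be an end of a move interval only if that interval consists of two copies of one city. Hence swaps, insertions, and reverse-insertions preserve the relative order of the representatives. Deleting all other copies from the modified tour does not increase its cost. What remains arises from $T$ by at most $k$ weakly independent 2-opt moves, so it costs at least $cost(T)$. •

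The same proof shows that the other three move types alone cannot improve any tour whose cities have been tripled. A tour alternating between two locations then shows that their gap is at least $\lfloor n/6\rfloor$.

## 3 An Upper Bound on the Locality Gap

In this section, we show that a dense edge-ordered bipartite graph contains a short pattern, which we call a zigzag. We then turn zigzags into improving chains.

### 3.1 Zigzags and Routes

Let $H$ be a bipartite multigraph whose edges are linearly ordered. We call the vertices on one side *tails* and those on the other side *heads*. A *zigzag* is a sequence of edges $e_1<\dots<e_q$, with $q\ge2$, such that:

- $e_1$ and $e_2$ have the same tail;
- $e_{q-1}$ and $e_q$ have the same head;
- for $i\le q-2$, the head of $e_i$ is adjacent in $H$ to the tail of $e_{i+2}$.

The definition is unchanged if we reverse the order and exchange heads with tails at the same time. Two parallel edges form a zigzag.

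A *route* of length $\kappa$ is a sequence of edges
$$f_1<a_1<w_1<f_2<a_2<\dots<w_{\kappa-1}<f_\kappa<a_\kappa$$
in which $f_i,a_i$ have a common tail and $a_i,w_i,f_{i+1}$ have a common head. It starts at the head of $f_1$ and ends at the head of $a_\kappa$. Its *layers* are $\{f_1,a_1\},\{w_1\},\{f_2,a_2\},\dots$, in this order. Two routes of equal length are *aligned* if each layer of either route precedes all layers of higher index in the other.

**Proposition 3** *Suppose that $H$ is simple and has two aligned routes of length $\kappa$ with the same start and the same end, which differ in some $f_i$ or $a_i$. Then $H$ has a zigzag with at most $3\kappa$ edges.*

**Proof** We mark the second route with primes. Since $H$ is simple, the start and the edges $a_i$ determine the edges $f_i$. So there is a first index $s$ with $a_s\ne a'_s$, and we may assume $a_s<a'_s$. The edges $f_s$ and $f'_s$ have the same head. Let $t$ be largest such that $a_i\neq a'_i$ for all $s\le i\le t$.

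Put $a_s,\dots,a_t$ in a list $P$, and put $f_s,a'_s,\dots,a'_t$ in a list $P'$. For $s\le i<t$, it may happen that the later of $a_i,a'_i$ and the earlier of $a_{i+1},a'_{i+1}$ are in the same list. In that case, insert an edge in the other list: $w_i$ if that list is $P$, and $w'_i$ if it is $P'$. Because the routes are aligned, the two lists now alternate in the edge order. Their union begins with $f_s,a_s$, which share a tail.

Within each list, the head of an edge is adjacent to the tail of the next edge. In $P$, the adjacency is given by $w_i$ when the next edge is $w_i$, and by $f_{i+1}$ when it is $a_{i+1}$. The same holds in $P'$, where the first adjacency is given by $f'_s$.

If $t=\kappa$, the last two edges are $a_\kappa$ and $a'_\kappa$. They share a head, so the union is a zigzag.

If $t<\kappa$, then $a_{t+1}=a'_{t+1}$, so $f_{t+1}$ and $f'_{t+1}$ share a tail. Suppose $a_t<a'_t$; the other case is symmetric. Append $f'_{t+1}$ to $P$. It shares a head with $a'_t$, and its tail is adjacent to the head of $a_t$. Again the union is a zigzag.

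The number of edges is at most $3(t-s+1)$, plus one if $t<\kappa$. •

### 3.2 Graphs without Short Zigzags

**Theorem 4** *Let $\kappa,L\ge1$ be integers. Suppose that $H$ has at most $m$ vertices on each side, has $M\le2^L$ edges, and has no zigzag with at most $3\kappa$ edges. Then*
$$M\le16\,\kappa L^4\,16^{\kappa}\,m^{1+1/\kappa}.$$

**Proof** The graph is simple. Set
$$\Delta=\lfloor L^2m^{1/\kappa}\rfloor+1,\qquad K=4\kappa L^2\Delta,$$
and suppose that the bound fails. Then $M>2K\,16^\kappa m$.

Identify the edges, in order, with distinct integers in $[0,2^L)$. A *window of level $\sigma$* is an interval $[j2^\sigma,(j+1)2^\sigma)$. Let $lev(e,e')$ be the least level of a window containing both $e$ and $e'$. If $e'$ and $e''$ are on the same side of $e$ and $lev(e,e')<lev(e,e'')$, then $e'$ lies between $e$ and $e''$.

*Choosing a level.* Group the edges of a subgraph by their tail and their window of level $\sigma$. We call the nonempty groups *tail bundles* of level $\sigma$, and we define *head bundles* in the same way. Call $\sigma$ *admissible* if some subgraph with at least $(\frac12+\frac{\sigma}{2L})M$ edges has at most $M/K$ tail bundles, or at most $M/K$ head bundles, of level $\sigma$.

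Level $L$ is admissible and level 0 is not. Let $\tau\ge1$ be the least admissible level, and let $H_0$ be a subgraph that witnesses it. The reflection $e\mapsto2^L-1-e$ maps windows to windows. By the symmetry of zigzags, we may therefore assume that $H_0$ has at most $M/K$ tail bundles of level $\tau$.

*Pruning.* We construct $H_0\supseteq H_1\supseteq\dots\supseteq H_\kappa$. A *direction* $\delta$ is either "later" or "earlier." For $e\in H_j$, consider the edges $e'\in H_j$ that have the same head as $e$ and lie beyond $e$ in direction $\delta$. Let $\varphi_j^\delta(e,\sigma)$ be the number of distinct values greater than $\sigma$ taken by $lev(e,e')$.

To obtain $H_{j+1}$, consider every tail bundle of level $\tau$, every $\sigma\in\{\tau,\dots,L\}$, and both directions $\delta$. Among the edges $e\in H_j$ in the bundle with $\varphi_j^\delta(e,\sigma)\ge2j$, mark the $\Delta$ edges farthest in direction $\delta$, or all of them if there are fewer. Then delete all marked edges.

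The $\kappa$ rounds delete at most $\kappa\cdot(M/K)\cdot2L\Delta=M/(2L)$ edges. Since $\tau-1$ is not admissible, $H_\kappa$ has more than $M/K$ head bundles of level $\tau-1$. Hence it has more than $M/(2K)$ head bundles of level $\tau$. So the edges of $H_\kappa$ at some head occupy more than $16^\kappa$ windows of level $\tau$.

Descend from level $L$ to level $\tau$, always entering the half that contains more of these occupied windows. Their number falls to 1, and each step at most halves it. Thus both halves are occupied in at least $4\kappa$ steps. Let $f$ be an edge of $H_\kappa$ at this head in the final window. For one direction $\delta$, which we now fix, $\varphi_\kappa^\delta(f,\tau)\ge2\kappa$.

*Growing routes.* Start with $f_1=f$ and $\sigma_1=\tau$. At stage $i=1,\dots,\kappa$, put $j=\kappa-i$. We maintain the invariant
$$f_i\in H_{j+1},\qquad \varphi_{j+1}^\delta(f_i,\sigma_i)\ge2j.$$
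The invariant implies $\varphi_j^\delta(f_i,\sigma_i)\ge2j$, and yet $f_i$ was not deleted from $H_j$. So its bundle contains $\Delta$ edges $a_i\in H_j$ that lie beyond $f_i$ and satisfy $\varphi_j^\delta(a_i,\sigma_i)\ge2j$. Choose any one of them.

If $j\ge1$, let $\sigma'_i<\sigma_{i+1}$ be the two smallest values counted by $\varphi_j^\delta(a_i,\sigma_i)$. Fix edges $w_i,f_{i+1}\in H_j$ that realize them. The edges realizing the other values lie outside the window of level $\sigma_{i+1}$ that contains $a_i$ and $f_{i+1}$. They have the same levels and direction from $f_{i+1}$ as from $a_i$. Hence $\varphi_j^\delta(f_{i+1},\sigma_{i+1})\ge2j-2$, and the invariant is maintained.

We obtain $\Delta^\kappa$ sequences, any two of which differ in some $a_i$. Each is monotone in direction $\delta$. The edges $f_1,a_1$ lie in the window of level $\tau$ containing $f$, and by induction
$$lev(f,w_i)=\sigma'_i,\qquad lev(f,f_{i+1})=lev(f,a_{i+1})=\sigma_{i+1}.$$

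There are at most $L^{2\kappa}m<\Delta^\kappa$ possibilities for the levels $\sigma'_1<\sigma_2<\dots<\sigma_\kappa$ together with the head of $a_\kappa$. So two sequences agree in all these data. Read in increasing order, they are aligned routes with the same start and end. (When $\delta$ is "earlier," the $f$-edges and $a$-edges exchange roles.) Proposition 3 now gives a zigzag with at most $3\kappa$ edges, a contradiction. •

### 3.3 From Zigzags to Improving Moves

Let $L=\lceil\log n\rceil$ and
$$\Gamma(\kappa,n)=6400\,\kappa^3L^5\,16^\kappa\,n^{1/\kappa}.$$

**Theorem 5** *Let $\kappa\ge1$ be an integer. If $cost(T)>\Gamma(\kappa,n)\,OPT$, then some collection of at most $3\kappa-1$ weakly independent 2-opt moves has gain at least $cost(T)/(2n)$.*

**Proof** Put $\varepsilon=1/(9\kappa)$. Edges shorter than $cost(T)/(2n)$ account for less than half of the cost. The remaining edges fall into at most $10\kappa L$ length classes $[r,(1+\varepsilon)r)$ with $r\ge cost(T)/(2n)$. One of these classes therefore contains
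$$M\ge\frac{cost(T)}{40\kappa Lr}$$
edges. Every distance is at most $OPT/2$, so $r\le OPT/2$ for this class.

By cutting an optimal tour into arcs, we partition the cities into $m$ nonempty clusters of diameter at most $\varepsilon r$. Here $m\le n$ and $m\le1+OPT/(\varepsilon r)\le10\kappa\,OPT/r$.

Let $H$ have one tail and one head for each cluster. For each tour edge $(u,v)$ in the class, join the tail of the cluster of $u$ to the head of the cluster of $v$. Order these edges as in $T$. If $H$ had no zigzag with at most $3\kappa$ edges, Theorem 4 would give
$$\frac{cost(T)}{40\kappa Lr}\le16\kappa L^4\,16^\kappa n^{1/\kappa}\cdot\frac{10\kappa\,OPT}{r},$$
contrary to the hypothesis.

So there is a zigzag with $q\le3\kappa$ edges, which we regard as a chain. Its first and last links cost at most $\varepsilon r$ each. The two ends of any other link lie in clusters joined by an edge of the class, so that link costs at most $(1+3\varepsilon)r$. By (1), the gain is at least
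$$qr-2\varepsilon r-(q-2)(1+3\varepsilon)r=2r-(3q-4)\varepsilon r\ge r.\quad\bullet$$

## 4 A Lower Bound on the Locality Gap

In this section, we build tours from systems of points and lines. We show that an improving move forces either a short cycle or a long interleaved pattern in the system. We then construct dense systems that have neither.

### 4.1 The Instances

A *system* consists of points $1,\dots,N$ and at most $N$ labeled sets of points, called *lines*. Its *incidence graph* $B$ joins each line to its points, and $I$ denotes the number of edges of $B$. The system is *$g$-sparse* if every cycle of $B$ passes through more than $g$ lines. We always assume $g\ge10$.

Give the edges of $B$ length $1/2$. Join each point to the next, cyclically, by a new path of 20 edges of length 1. We call these paths *segments* and their union the *ring*. The resulting graph $G$ has no cycle with fewer than 20 edges.

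Consider a walk that goes once around the ring. At each point $p$, it makes an *excursion* $p,X,p$ for every line $X$ containing $p$. We create a separate city for each visit to a vertex, and let $T$ be the resulting tour. There are $20N+2I$ cities. Let $c$ be the shortest path distance in $G$, so that $cost(T)=20N+I$. Any city may be listed first.

For cities $y,z$, let $\gamma(y,z)$ be $c(y,z)$ plus $1/2$ for each of $y,z$ that is located at a line. Equivalently, $\gamma(y,z)$ is the number of ring edges plus the number of lines on a shortest path, ends included. Every tour edge has $\gamma=1$. A chain removes and adds equally many edges at each city. Writing $\gamma_i=\gamma(A_i)$, we can thus express its gain as
$$\sum_{i=1}^q(1-\gamma_i).\tag{2}$$
Each $\gamma_i$ is a nonnegative integer. It is zero exactly when both ends of $A_i$ are located at the same point.

### 4.2 Improving Chains and Plaits

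A *plait* consists of points $b_1,\dots,b_q$, with $q\ge2$, and walks $W_1,\dots,W_q$ in $B$ such that:

- $b_{i+1}<b_i$ for at most one index $i$;
- $W_1$ joins $b_1$ to $b_2$, $W_q$ joins $b_{q-1}$ to $b_q$, and $W_i$ joins $b_{i-1}$ to $b_{i+1}$ for $1<i<q$;
- each walk passes through at most one line, except that one walk may pass through two.

Together these walks form a closed walk. We call a closed walk *even* if it traverses every edge an even number of times, and *odd* otherwise. The edges that an odd closed walk traverses an odd number of times form a nonempty union of cycles. A plait is *odd* if its closed walk is odd.

**Proposition 6** *Suppose that an irreducible chain $e_1<\dots<e_q$ in $T$ has positive gain. Then one of the following holds.*

*(i) $q=3$, the city $x_1$ is located at a line, $e_1=(x_1,x_2)$, and $e_3=(x_n,x_1)$.*

*(ii) The system has an odd plait with $q$ points.*

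**Proof** Replace each link by a shortest path in $G$. These paths and the edges $e_i$ form a closed walk $C$. It consists of two strands $e_1,A_2,e_3,\dots$ and $e_2,A_3,e_4,\dots$, joined by $A_1$ and $A_q$. By (2), $\sum\gamma_i<q$, so $C$ has fewer than $3q$ edges.

We first show:

(∗) *If $C$ is even, then $x_1$ is located at a line, $e_1=(x_1,x_2)$, and $e_q=(x_n,x_1)$. In particular, $\gamma_1,\gamma_q\ge1$.*

Since the gain is positive, some edge of $G$ is used more often by the $e_i$ than by the link paths. If $C$ is even, the $e_i$ use that edge at least twice. So the chain contains both edges of an excursion. Unless the middle city of this excursion is $x_1$, it is a single-city block, contrary to irreducibility. This proves (∗).

*Case 1: $\gamma_i=0$ for some $1<i<q$.* Then $v_{i-1}$ and $u_{i+1}$ are located at the same point $p$. One of the two arcs of $T$ between them consists of excursions from $p$. By irreducibility, $e_i$ has no end at $p$, so this is the arc that avoids $e_i$. Hence every chain edge except $e_i$ belongs to an excursion from $p$. This description determines $p$ from $e_1$, and then determines $i$. So no other index strictly between 1 and $q$ has $\gamma=0$.

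At most three of the $\gamma_j$ are therefore zero, and (2) gives $\gamma_j\le3$ for all $j$. Each link path has at most six edges and has an end within one edge of $p$. Thus $C$ stays within seven edges of $p$. This part of $G$ is a tree, so $C$ is even.

By (∗), $\gamma_i$ is the only zero. Then (2) forces $\gamma_j=1$ for all $j\ne i$. Moreover, $x_1$ is the middle city of an excursion $p,X,p$.

Suppose $i>2$. Then $e_2$ belongs to an excursion from $p$. The city $v_1$ is at $p$, so by irreducibility $u_2$ is not. Hence $u_2$ is at a line other than $X$, which gives $\gamma_1=2$, a contradiction. So $i=2$. Symmetrically $i=q-1$, and (i) holds.

*Case 2: $\gamma_i\ge1$ for all $1<i<q$.* By (2), at least one of $\gamma_1,\gamma_q$ is zero. Also, all $\gamma_i$ are at most 1, except that one may equal 2. By (∗), $C$ is odd. It therefore contains a cycle, so $3q>20$ and in particular $q\ge4$.

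We claim that every chain edge has an end within distance 2 of a point. Suppose that $e_i$ does not. Since $q\ge4$, by symmetry we may assume $i\le q-2$. As $c(v_i,u_{i+2})\le2$, both of these cities are interior to the same segment. They are therefore joined by an arc of $T$ with at most two edges. But the arc containing $e_{i+1}$ has at least three edges, by irreducibility. The other arc contains the remaining $q-1\ge3$ chain edges. This contradiction proves the claim.

Link paths have length at most 2, so $C$ avoids the midpoint of every segment. Contract every other ring vertex into its nearest point. No cycle contained in $C$ uses a ring edge, so the contracted walk is an odd closed walk in $B$.

Let $b_i$ be the point from which the excursion containing $e_i$ starts, or the point into which $e_i$ is contracted. The tour passes the points in cyclic order, so $b_{i+1}<b_i$ at most once. Cut the contracted walk at the occurrence of $b_i$ on each $e_i$. The resulting piece $W_i$ is the contracted path of $A_i$, extended by an excursion edge at each end that is located at a line. It passes through at most $\gamma_i$ lines. These pieces form an odd plait, and (ii) holds. •

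A *ladder* with $\ell\ge3$ points consists of points $b_1<\dots<b_\ell$ and lines $X_1,\dots,X_{\ell-2}$ such that $b_i,b_{i+2}\in X_i$ and $X_i\ne X_{i+1}$.

**Proposition 7** *In a $g$-sparse system, every odd plait has at least $g$ points. If the system also has no ladder with $\ell$ points, where $3\ell\le g$, then it has no odd plait.*

**Proof** An odd plait with $q$ points contains a cycle through at most $q+1$ lines. Hence $q\ge g$.

For the second statement, take an odd plait with $q$ as small as possible. Suppose that, for some $2\le i\le q-2$, the points $b_i,b_{i+1}$ are equal or lie on a common line. Join them by a walk $Z$ through at most one line. Then
$$(b_1,\dots,b_{i+1};\ W_1,\dots,W_i,Z)\quad\text{and}\quad(b_i,\dots,b_q;\ Z,W_{i+1},\dots,W_q)$$
are plaits with fewer points. Their edge multiplicities add up, modulo 2, to those of the original plait. One of them is odd, which contradicts minimality.

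So consecutive points of $b_2,\dots,b_{q-1}$ are distinct and lie on no common line. Cut this sequence where it descends. If some $W_j$ passes through two lines, also cut it between $b_j$ and $b_{j+1}$, provided both occur in it. We obtain at most three increasing pieces.

Within a piece, $b_i$ and $b_{i+2}$ lie on the single line of $W_{i+1}$. Consecutive such lines differ, since $b_i$ and $b_{i+1}$ lie on no common line. Hence each piece has fewer than $\ell$ points. This gives $q\le3\ell-1<g$, a contradiction. •

It remains to exclude outcome (i) of Proposition 6. We do this with a small change to the metric.

**Theorem 8** *Suppose that a $g$-sparse system has $N$ points and $I$ incidences, with $g\ge10$. For every $n\ge60N+6I$, there is a metric instance with $n$ cities and a $(g-2)$-stable tour whose cost is at least $\frac{I}{22N}\,OPT$. If the system has no ladder with $\ell$ points, where $3\ell\le g$, then this tour is stable.*

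**Proof** Number the cities at each point in the order of its excursions. Define $c'(y,z)=1$ when $y,z$ are at the same point and have opposite parity, and $c'(y,z)=c(y,z)$ otherwise. Every other vertex of $G$ is at distance at least $1/2$ from a given point, so $c'$ satisfies the triangle inequality. We have $c'\ge c$, with equality on the edges of $T$.

Suppose that a chain has positive gain under $c'$. Then it has positive gain under $c$. Apply Proposition 1 to $c$, and then Proposition 6 to the resulting part of the chain. Proposition 7 excludes outcome (ii) if the chain has at most $g-2$ moves. Under the ladder hypothesis, it excludes (ii) for every chain.

So outcome (i) holds. The part contains the first and last edges of $T$, and hence it is the whole chain. Its gain under $c'$ is
$$\big[c'(x_n,x_1)+c'(x_1,x_2)-c'(x_n,x_2)\big]+\big[c'(u_2,v_2)-c'(u_2,x_1)-c'(x_1,v_2)\big].$$
The first bracket is $\frac12+\frac12-1=0$, because $x_n$ and $x_2$ are at the same point and have opposite parity. The second is nonpositive by the triangle inequality. This is a contradiction.

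To bound $OPT$ under $c'$, go once around the ring. At each point, visit the even cities and then the odd ones, at an extra cost of at most 1. Visit all cities of each line in one detour of cost 1. Thus $OPT\le22N$, while $cost(T)\ge I$. Finally, apply Proposition 2, using enough copies to reach exactly $n$ cities. •

### 4.3 Dense Systems without Ladders

**Proposition 9** *Let $h$ be a sufficiently large integer and let $\ell=12h+2$. There is a $3\ell$-sparse system with $N=2^{171h^2+h}$ points and $2^{h-1}N\le I\le2^hN$ incidences that has no ladder with $\ell$ points.*

**Proof** Put $R=2^{98h}$ and $Q=2^{73h^2}$. Take an ordered tree of height $h$ in which every internal node has $2R$ children. We divide these children into a left half and a right half of $R$ children each. Each leaf holds $Q$ points. Number the $N=(2R)^hQ$ points from left to right. Let $\lambda(p,p')$ be the height of the lowest common ancestor of the leaves of $p$ and $p'$.

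We generate $N$ independent random lines. A line chooses one child from each half at every internal node, and one point at every leaf. All choices are uniform and independent. The line consists of the points reached from the root through chosen children and chosen points. It has exactly $2^h$ points, and it contains a given point with probability $2^h/N$.

Call a pair $p<p'$ *split* if $\lambda(p,p')\ge1$ and, at their lowest common ancestor, $p$ is under the left half and $p'$ under the right half. Only split pairs can lie on a line. Suppose that $p<p'$ is split, and condition on a line $X$ containing $p$ and some specified points before $p$. This fixes no choice in or below the right half in question. So the conditional probability that $p'\in X$ is
$$R^{-\lambda(p,p')}/Q.\tag{3}$$

*Short cycles.* Consider cycles through $j$ lines, and choose the first point in $N$ ways. Summing the probabilities over the next line and the next point contributes a factor of at most $2^h\cdot2^h$. The last line must contain two given points, so by (3) it contributes at most $2^h/Q$. The expected number of such cycles is thus at most $N4^{hj}/Q$. Summing over $j\le3\ell$ gives at most
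$$2N\,4^{3h\ell}/Q=2N\,2^{-h^2+12h}=o(N).$$

*Ladders.* Fix points $b_1<\dots<b_\ell$ and put $\lambda_i=\lambda(b_i,b_{i+1})$. Then $\lambda(b_i,b_{i+2})=\max(\lambda_i,\lambda_{i+1})$. These points can support a ladder only if every pair $b_i<b_{i+2}$ is split.

In that case, no four consecutive values $\lambda_i,\dots,\lambda_{i+3}$ are equal. Otherwise the pairs $b_i<b_{i+2}$ and $b_{i+2}<b_{i+4}$ would have the same lowest common ancestor, with $b_{i+2}$ under both of its halves. Therefore $\sum_{i=1}^{\ell-2}|\lambda_i-\lambda_{i+1}|\ge4h$, and
$$\sum_{i=1}^{\ell-1}\lambda_i-\sum_{i=1}^{\ell-2}\max(\lambda_i,\lambda_{i+1})=\frac{\lambda_1+\lambda_{\ell-1}}2-\frac12\sum_{i=1}^{\ell-2}|\lambda_i-\lambda_{i+1}|\le-h.\tag{4}$$

Choose $X_1,X_2,\dots$ in turn, conditioning on the incidences already required. The line $X_i$ is either one of at most $N$ unused lines, each containing $b_i$ with probability $2^h/N$, or one of at most $\ell$ lines used earlier. Since $X_i\ne X_{i-1}$, every point previously required to lie on $X_i$ is at most $b_i$. Thus (3) applies to $b_{i+2}$. The expected number of ladders on these points is at most
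$$\prod_{i=1}^{\ell-2}(2^h+\ell)\,R^{-\max(\lambda_i,\lambda_{i+1})}/Q.$$

There are at most $(h+1)^\ell$ sequences $(\lambda_i)$. Each corresponds to at most $N\prod_{i=1}^{\ell-1}\big((2R)^{\lambda_i}Q\big)$ sequences of points. By (4), the expected number of ladders is at most
$$NQ\,(h+1)^\ell\,2^{h\ell}\,(2^h+\ell)^\ell R^{-h}=N\,2^{(73+24-98+o(1))h^2}=o(N).$$

For large $h$, some outcome therefore has at most $N/2$ short cycles and ladders in total. Delete one line from each. At least $N/2$ lines remain. •

**Theorem 10** *(a) For every sufficiently large $n$, some metric instance with $n$ cities has a stable tour of cost at least $2^{\sqrt{\log n}/14}\,OPT$.*

*(b) For all $k\ge1$ and $n\ge3$, some metric instance with $n$ cities has a $k$-stable tour of cost at least $\frac1{165}\,n^{1/(2k+19)}\,OPT$.*

**Proof** For (a), take the largest $h$ with $2^{171h^2+3h}\le n$. For large $n$, the system of Proposition 9 satisfies $60N+6I\le n$. Theorem 8 gives a stable tour with ratio at least $2^h/44$. Since $h=\sqrt{(\log n)/171}-O(1)$ and $171<14^2$, the claim follows.

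For (b), put $g=k+9$ and $D=\lfloor n^{1/(2g+1)}/3\rfloor$. If $D\le3$, an optimal tour satisfies the claim. Otherwise take $N=D^{2g}$ points and $N$ lines, and include each incidence independently with probability $D/N$.

The expected number of cycles through at most $g$ lines is at most $\sum_{j\le g}D^{2j}\le2N$. Deleting an incidence from each such cycle leaves, for some outcome, at least $DN-2N\ge DN/2$ incidences. Keep exactly $\lceil DN/2\rceil$ of them. Then $60N+6I\le21DN\le n$. Theorem 8 gives a $k$-stable tour with ratio at least $D/44\ge n^{1/(2g+1)}/165$. •

## 5 The Locality Gap and the Number of Compounded Moves

In this section, we combine the two bounds and estimate the number of iterations needed to meet the upper one.

**Theorem 11** *For the symmetric metric TSP and all sufficiently large $n$,*
$$2^{\sqrt{\log n}/14}\le\rho(n)\le2^{(4+o(1))\sqrt{\log n}}.$$
*Moreover, with absolute implied constants and for every $k\ge1$,*
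$$\log\rho_k(n)=\Theta\!\left(\frac{\log n}{k}+\sqrt{\log n}\right).$$
*The same estimates hold for stable and $k$-stable tours, respectively. From any initial tour, best-improvement search in the corresponding CWI 2-opt neighborhood meets the upper bound within $O(n\log n)$ iterations.*

**Proof** Put $\kappa_0=\lceil\frac12\sqrt{\log n}\,\rceil$. Then $\Gamma(\kappa_0,n)=2^{(4+o(1))\sqrt{\log n}}$, and Theorem 5 gives the upper bound on $\rho(n)$.

For $k\ge2$, apply Theorem 5 with $\kappa=\min(\lfloor(k+1)/3\rfloor,\kappa_0)$. Since $\lfloor(k+1)/3\rfloor\ge k/4$, we obtain
$$\log\rho_k(n)\le\frac{4\log n}{k}+O\big(\sqrt{\log n}\big).$$
For $k=1$, this follows because every tour costs at most $\frac n2\,OPT$. These upper bounds apply in particular to stable and $k$-stable tours.

Theorem 10 gives the lower bound on $\rho(n)$. It also gives, using $k$-stable tours,
$$\log\rho_k(n)\ge\max\left(\frac{\log n}{21k}-8,\ \frac{\sqrt{\log n}}{14}\right).$$
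For large $n$, this is $\Omega\big((\log n)/k+\sqrt{\log n}\big)$ uniformly in $k$.

Finally, as long as the cost exceeds $\Gamma(\kappa,n)\,OPT$, Theorem 5 shows that a best move multiplies it by at most $1-1/(2n)$. The initial cost is at most $\frac n2\,OPT$, so this can happen only $O(n\log n)$ times. •

In particular, the full CWI 2-opt search reaches a tour of cost at most $2^{(4+o(1))\sqrt{\log n}}\,OPT$ in $O(n^4\log n)$ time. The tour reached at that stage need not be locally optimal.

## 6 Summary

We determine the locality gap of the compounded weakly independent 2-opt neighborhood for the symmetric metric TSP, up to a constant factor in the exponent. Allowing the reversed parts of a tour to be adjacent reduces the gap from $\Theta(\sqrt n)$ to $2^{\Theta(\sqrt{\log n})}$. Compounding $O(\sqrt{\log n})$ moves already achieves this order. Longer compounds, swaps, insertions, and changes of the first city can improve at most the constant in the exponent.

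Our bounds $1/14$ and $4$ on that constant do not match, and we do not determine the exact exponent of $\rho_k(n)$ for fixed $k\ge2$. The lower bound uses general metrics, so the gap for Euclidean instances is a separate question.
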